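# A Sharp Sample Threshold for Exact Underdetermined Blind Separation of Generic Sparse Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how many noise-free samples are needed to identify an unknown mixing matrix when $m$ sparse sources are observed by $n\le m$ sensors. The matrix and the nonzero source values are assumed to be generic, which allows any joint density. We first give a sufficient condition on the zero pattern of the sources under which the factorization with the fewest parameters reveals the mixing matrix and the number of sources. It does not require single-source points. We then let each source entry be nonzero independently, with $\lambda\ge1$ active sources per sample on average, where $\lambda$ is bounded or at most a fixed fraction $\rho<1$ of $n$. As $m\to\infty$, exact identification has a sharp threshold in the number of samples, which we compute. When $n\to\infty$ as well, the threshold is asymptotic to $m\max\{n/(n-\lambda),(\log m)/\lambda\}$. This proves, for exact recovery, the prediction of statistical physics that the parameter-counting bound for dictionary learning is attained. The estimator is an exhaustive search, and no efficient algorithm is claimed.**

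***Index Terms*—Blind source separation (BSS), dictionary learning, identifiability, rigidity, sample complexity, sparse representation.**

## I. Introduction

Sparsity makes it possible to separate more sources than there are sensors. In the two-stage approach [1], [2], one first estimates the mixing matrix and then recovers the sources by $l^1$ minimization. The first stage usually relies on *single-source points*, that is, samples in which only one source is active. The DUET [3] and TIFROM [4] methods need such points to fill whole time-frequency regions. Li *et al.* [1] showed that isolated single-source points are enough, even when most samples are dense and the number of sources is unknown. However, these points become exponentially rare as the overlap of the sources grows. This raises the question of how much sparsity, and how much data, identification really requires.

We consider the noise-free and noisy models

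$$X=AS,\tag{1}$$

$$X=AS+V,\tag{2}$$

where $A=[a_1,\dots,a_m]\in\mathbb R^{n\times m}$, $S=[s(1),\dots,s(K)]\in\mathbb R^{m\times K}$, and $2\le n\le m$. Only $X$ is observed. Neither $m$ nor the positions of the zeros of $S$ are known. Our results concern (1), except for one stability statement about (2).

There is a simple lower bound. The column directions of $A$ have $m(n-1)$ degrees of freedom, and a sample with $l<n$ active sources constrains them by $n-l$ equations. If every sample has $l$ active sources, we therefore need

$$K\ge \frac{m(n-1)}{n-l}.\tag{3}$$

Nonrigorous replica calculations [12]–[14] predict that this count is asymptotically sufficient when $l$, $n$ and $m$ are proportional.

The rigorous results that we know of are far from (3). The uniqueness theorems for overcomplete matrices in [5]–[8] hold under explicit conditions on $A$, but their sample sizes contain a binomial factor such as $\binom ml$. For square matrices, order $n^3/(n-l)^2$ well-placed samples suffice [9], and order $n\log n$ suffice for random sparse sources [10]. The algorithm of [11] treats incoherent overcomplete matrices with $l$ up to about $\sqrt n$ and uses at least order $m\log m$ samples. The closest work in spirit is [15], which studies local rigidity of a dictionary when the supports are given.

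This paper has two main results, both for generic $A$ and generic nonzero source values.

1. Theorem 1 gives two conditions on the zero pattern that imply global identifiability, with the pattern and $m$ both unknown.
2. Theorem 3 gives the sharp threshold in $K$ for independent random supports, under the restrictions on $\lambda$ stated in the abstract. It covers a fixed number of sensors, the proportional regime, and the range between them. Corollary 2 shows that (3) is asymptotically exact for random $l$-sparse samples with $\log^2m\le l\le\rho n$.

Several ideas are borrowed. Comparing the varieties of two competing models comes from unlabeled rigidity [16]. Deducing global uniqueness from redundant local uniqueness has precedents in [17] and [18]. The degeneration in Section III is in the style of tropical methods [19], [20] and uses the circular symmetry of linear probing [21]. The count by rank in Appendix III resembles the analysis of random linear codes in [22].

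The paper is organized as follows. Section II presents the identifiability criterion. Section III gives a matching condition for local identifiability. Section IV states the threshold, and Section V contains examples. Section VI concludes with two open problems. The proofs are in the appendices.

## II. Criterion for Identifying the Mixing Matrix

Let $G_k$ be the support of $s(k)$, and let $l_k=|G_k|$. We call $H=(G_1,\dots,G_K)$ the *pattern*. Write

$$W(G)=\operatorname{span}\{a_j:j\in G\},\qquad W_k=W(G_k).$$

Sample $k$ is *informative* if $l_k<n$. Let $N_j$ be the set of informative samples whose support contains $j$.

We call $(A,S)$ *generic* if the entries of $A$ and the nonzero entries of $S$ are algebraically independent over $\mathbb Q$. This holds almost surely whenever they have a joint density given $H$, however dependent they are. Any $n$ columns of a generic $A$ are linearly independent.

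Differentiating (1) with $X$ fixed leads to the following notion. A matrix $D=[d_1,\dots,d_m]\in\mathbb R^{n\times m}$ is a *motion* if

$$Ds(k)\in W_k,\qquad k=1,\dots,K.\tag{4}$$

It is *trivial* if $d_j\in\operatorname{span}(a_j)$ for all $j$. The trivial motions form a space of dimension $m$. The pattern is *rigid* if all motions of a generic $(A,S)$ are trivial. This is a rank condition, so it depends only on $H$ and $n$.

*Proposition 1:*

1) If $H$ is rigid, then every $N_j$ is nonempty and $\sum_k(n-l_k)_+\ge m(n-1)$.

2) Suppose that $H$ is not rigid and that the entries of $A$ and the nonzero entries of $S$ have a joint density. Then every estimator, even one that knows $m$ and $H$, returns the column directions of $A$ exactly with probability zero.

Rigidity is a local property and presupposes the pattern. To identify $A$ from $X$ alone, we use two further conditions. Like rigidity, they depend only on $H$ and $n$.

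**(R)** The pattern remains rigid when any one sample is deleted.

**(C)** For every $j$ and every partition of $N_j$ into nonempty sets $N'$ and $N''$,

$$\bigcap_{k\in N'}W_k+\bigcap_{k\in N''}W_k\ne\mathbb R^n .$$

The *cost* of a factorization $X=A'S'$ in which $A'$ has $m'$ columns is its number of free parameters,

$$\|S'\|_0+(n-1)m',\tag{5}$$

where $\|S'\|_0$ is the number of nonzero entries. The estimator minimizes (5) over all factorizations, with $m'$ free, and breaks ties in favor of the smallest $m'$. A sample that is not informative can be represented by $n$ columns of $A$. Hence $A$ admits a factorization of cost

$$c_*=\sum_{k}\min(l_k,n)+(n-1)m.$$

*Theorem 1:* Let $H$ satisfy (R) and (C), and let $(A,S)$ be generic.

1) Every real or complex factorization of $X$ has cost at least $c_*$.

2) If a factorization has cost $c_*$ and $m'\le m$, then $m'=m$. After permuting and rescaling the sources, $A'=A$, and $s'(k)=s(k)$ for every informative $k$.

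Thus the estimator recovers the number of sources, the mixing matrix, and the sources in all informative samples. It is also stable under the small perturbations in (2).

*Corollary 1:* Under the assumptions of Theorem 1, there are $\eta_0,C>0$, depending on $(A,S)$, with the following property. Suppose that $(A',S')$ has $m'\le m$, cost at most $c_*$, and $\|A'S'-AS\|\le\eta\le\eta_0$. Then $m'=m$, and after a permutation the column directions of $A'$ are within $C\eta$ of those of $A$.

These three statements are proved in Appendix I. We give no bounds on the constants in Corollary 1.

## III. A Matching Condition for Rigidity

To apply Theorem 1 we must verify rigidity. This section gives a combinatorial sufficient condition.

Place the sensors on the cycle $\mathbb Z_n$, and give each source $j$ a *home* $h(j)\in\mathbb Z_n$. For a set $G$ with $|G|<n$, insert its sources one at a time. Each starts at its home and moves forward to the first vacant sensor, which it occupies. Let $I(G)$ be the occupied set, and put $I(G)=\mathbb Z_n$ if $|G|\ge n$. Appendix II shows that $I(G)$ does not depend on the order of insertion. In particular, $I(G)$ increases with $G$. Define

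$$E_i=\{k: i\notin I(G_k)\}.$$

*Theorem 2:* Suppose that for every sensor $i$, every set $T$ of sources whose homes differ from $i$ meets $G_k$ for at least $|T|$ samples $k\in E_i$. Then $H$ is rigid. This holds for any number of sources.

*Remark 1:* Sample $k$ belongs to exactly $(n-l_k)_+$ of the sets $E_i$. The sets $E_i$ must together supply $m(n-1)$ matched samples. The condition can therefore approach the count in Proposition 1 when the $E_i$ have nearly equal sizes.

## IV. Probability Estimation

We consider two models of random supports. In both, the entries of $A$ and the nonzero entries of $S$ have an arbitrary joint density given the pattern. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$. Logarithms are natural.

*Case a): the probability that an entry is nonzero is fixed.* Each source is active in each sample independently with probability $p$. Let $\lambda=pm$, let $L$ be binomial with parameters $m$ and $p$, and define

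$$K_*=m\max\left\{\frac{n-1}{\mathbb E(n-L)_+},\ \frac{\log m}{\mathbb E[L\,1_{L<n}]}\right\}.\tag{6}$$

The first term counts equations. The second is the time needed for every source to appear in an informative sample.

*Theorem 3:* Fix $\rho\in(0,1)$, $\Lambda\ge1$ and $\epsilon\in(0,1)$. Let $m\to\infty$, and let $n$ and $p$ depend on $m$ in any way such that

$$2\le n\le m,\qquad 1\le\lambda\le\max\{\rho n,\Lambda\}.$$

1) If $K\ge(1+\epsilon)K_*$, then (R) and (C) hold w.h.p. Hence the estimator of Section II recovers $m$ and $A$ w.h.p., up to permutation and scaling.

2) If $K\le(1-\epsilon)K_*$, then w.h.p. the pattern is not rigid. Hence the probability of exact recovery tends to zero for every estimator.

*Remark 2:* If $n\to\infty$, then

$$K_*\sim m\max\left\{\frac n{n-\lambda},\frac{\log m}{\lambda}\right\}.$$

For $\lambda\gg\log m$ this is the threshold predicted in [12]–[14]. If $n$ and $\lambda$ are fixed, then

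$$K_*\sim\frac{m\log m}{\lambda e^{-\lambda}\sum_{r=0}^{n-2}\lambda^r/r!}.\tag{7}$$

*Case b): the number of nonzero entries is fixed.* The supports are independent, uniformly random sets of size $l$.

*Corollary 2:* Fix $\rho,\epsilon\in(0,1)$. Let $m\to\infty$ with $\log^2m\le l\le\rho n$ and $n\le m$. If

$$K\ge(1+\epsilon)\frac{m(n-1)}{n-l},$$

then w.h.p. $(A,S)$ is the only factorization of $X$ with at most $m$ sources and at most $l$ of them active in each sample, up to permutation and scaling. If (3) fails, then exact recovery has probability zero for every estimator.

Theorem 3 and Corollary 2 are proved in Appendix III.

## V. Examples

*Example 1:* Suppose that each source has two single-source points and that the other supports are arbitrary. One such point for source $j$ forces $d_j\in\operatorname{span}(a_j)$, so (R) holds. In any partition of $N_j$, one of the two intersections is $\operatorname{span}(a_j)$ and lies in the other, so (C) holds. Theorem 1 therefore contains the generic noise-free form of the condition used in [1].

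*Example 2:* Let $n=3$ and $m=4$, and use each of the supports $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$ three times. Two samples fix each of the four planes, so (R) holds. Condition (C) fails, and so does uniqueness. Indeed, list the planes in a different cyclic order and take the intersections of consecutive planes as columns. This gives a different factorization of the same cost.

If instead each of the six pairs is used twice, then (R) and (C) both hold. The matrix is then identified from 12 samples, none of which is a single-source point.

*Example 3:* With two sensors, the informative nonzero samples are exactly the single-source points. Theorem 3 then shows that, for bounded $\lambda$, waiting for these points is asymptotically optimal. With $n$ sensors and fixed $\lambda$, (7) improves on that waiting time by the factor $\sum_{r\le n-2}\lambda^r/r!$.

For large overlap the difference is exponential. If $m=2n$ and $p=1/4$, then $(2+o(1))m$ samples suffice, although a sample is a single-source point with probability only $(m/4)(3/4)^{m-1}$.

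## VI. Concluding Remarks

For generic noise-free mixtures with random supports, in the range of Theorem 3, only two things prevent blind identification asymptotically. Either there are fewer equations than unknowns, or some source never appears in an informative sample. Not knowing the supports or the number of sources changes the required sample size only by a factor $1+o(1)$.

Conditions (R) and (C) are sufficient, and we have not characterized all identifiable patterns. Two other problems remain open here. 1) Does (6) remain the threshold when $n\to\infty$ and $\lambda/n$ approaches or exceeds one? 2) How close to $K_*$ can a polynomial-time algorithm come, and how much noise can it tolerate?

## Appendix I
## Proofs of Proposition 1, Theorem 1, and Corollary 1

*Proof of Proposition 1:* Sample $k$ imposes at most $(n-l_k)_+$ linear conditions on $D$. If $N_j$ is empty, then $d_j$ is unconstrained. This proves 1).

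For 2), let $\phi(A,S)=AS$ on pairs with pattern $H$, and let $\pi(A,S)$ be the list of column directions. On an open set of full measure, $\phi$ and $(\phi,\pi)$ have constant ranks. A nontrivial motion extends to a vector in $\ker d\phi$ that is not in $\ker d\pi$, so the second rank is larger.

Hence there are local coordinates $(y,z,w)$, with $\dim z\ge1$, in which $\phi$ is an injective function of $y$ and $(\phi,\pi)$ is an injective function of $(y,z)$. For each $y$, an estimator is correct for at most $m!$ values of $z$. Fubini's theorem completes the proof. ∎

*Lemma 1:* Let $f$ and $g$ be rational maps, defined over $\mathbb Q$, from complex affine spaces into the same affine space or product of Grassmannians. Let $r_g$ be the maximal rank of $dg$. Suppose that $z$ has algebraically independent coordinates and that $f(z)=g(z')$, where $g$ is regular at $z'$. Then $\operatorname{rank}df(z)\le r_g$. If equality holds, then $\operatorname{im}dg(z')\subseteq\operatorname{im}df(z)$.

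*Proof:* The closures $Y_f$ and $Y_g$ of the images are irreducible and defined over $\mathbb Q$. Their dimensions are $\operatorname{rank}df(z)$ and $r_g$. A polynomial over $\mathbb Q$ that vanishes at $f(z)$ vanishes on $Y_f$. Therefore $Y_f\subseteq Y_g$, and $f(z)$ is a smooth point of $Y_f$ with tangent space $\operatorname{im}df(z)$. If the dimensions agree, then $Y_f=Y_g$, and this tangent space contains $\operatorname{im}dg(z')$. ∎

*Proof of Theorem 1:* We work over $\mathbb C$. Let $X=A'S'$ have supports $G'_k$, and let $W'_k=\operatorname{span}\{a'_r:r\in G'_k\}$.

*Step 1: the minimal cost.* Let $f$ and $g$ be the multiplication maps for the two patterns. The image of $df$ at $(A,S)$ is

$$\mathcal T=\{DS+A\dot S:\ \dot S\text{ is supported in }H\}.$$

It contains all matrices whose $k$th column lies in $W_k$ for every $k$. The quotient of $\mathcal T$ by this subspace is the space of all $D$ modulo motions. Rigidity gives $\dim\mathcal T=c_*$.

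The map $g$ is invariant under rescaling the $m'$ sources, so $r_g$ is at most the cost of $(A',S')$. Lemma 1 proves 1).

*Step 2: the subspaces agree.* Suppose now that the cost is $c_*$ and $m'\le m$. Then $\operatorname{im}dg\subseteq\mathcal T$ by Lemma 1. In particular, for $w\in W'_k$, the matrix with $k$th column $w$ and all other columns zero equals some $DS+A\dot S$. This $D$ is a motion of the pattern with sample $k$ deleted, so it is trivial by (R). Hence $w\in W_k$, and $W'_k\subseteq W_k$.

The columns $a'_r$, $r\in G'_k$, are linearly independent, since otherwise the cost could be reduced. Thus $|G'_k|\le\min(l_k,n)$. Comparing costs gives

$$m'=m,\qquad W'_k=W_k\quad\text{for all }k.$$

*Step 3: the columns agree.* Rigidity implies

$$\bigcap_{k\in N_j}W_k=\operatorname{span}(a_j),\tag{8}$$

because any vector in this intersection gives a motion whose only nonzero column is $d_j$.

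Apply Lemma 1 again, to the maps that send $A$ and $A'$ to the lists $(W_k)$ and $(W'_k)$ over the informative samples. The differential of the first map sends $D$ to the homomorphisms $W_k\to\mathbb C^n/W_k$ given by $a_j\mapsto d_j$. By (8), its rank is $m(n-1)$. The rank of the second map is everywhere at most $m(n-1)$. So every first-order variation of $(W'_k)$ is produced by some $D$.

Fix $j$ and a column $a'_r$. For $k\in N_j$, expand $a_j$ in the basis of $W'_k$ indexed by $G'_k$. Let $\gamma_k$ be the coefficient of $a'_r$, with $\gamma_k=0$ if $r\notin G'_k$. Varying $a'_r$ in a direction $u$ shows that for every $u$ there is a $d_j$ with

$$d_j-\gamma_ku\in W_k\quad\text{for all }k\in N_j.\tag{9}$$

Let $\omega_k$, $k\in N_j$, be linear functionals such that $\omega_k$ vanishes on $W_k$ and $\sum_k\omega_k=0$. By (9), $\sum_k\gamma_k\omega_k=0$. Iterating gives $\sum_kF(\gamma_k)\omega_k=0$ for every polynomial $F$.

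Suppose that $\gamma_k$ is not constant. Let $N'$ be one of its level sets and $N''=N_j\setminus N'$. Interpolation gives $\sum_{k\in N'}\omega_k=0$ for every such relation. The annihilators of $\bigcap_{N'}W_k$ and $\bigcap_{N''}W_k$ then intersect only in zero, contrary to (C).

Thus $a_j$ has the same expansion for all $k\in N_j$. Any $a'_r$ that occurs in this expansion lies in all these $W_k$, so it is parallel to $a_j$ by (8). Since $m'=m$, the two matrices agree up to permutation and scaling.

Finally, any $n$ columns of $A$ are independent. For informative $k$, the equality $W'_k=W_k$ therefore gives $G'_k=G_k$ and $s'(k)=s(k)$. ∎

*Proof of Corollary 1:* Delete the zero columns of $A'$ and scale one entry of each remaining column to one. There are finitely many choices of pattern and scaled entries. Each defines a polynomial map $g$ over $\mathbb Q$ on an affine space of dimension at most $c_*$.

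If $Y_g$ does not contain $AS$, this choice is excluded for small $\eta$. Otherwise $Y_g=Y_f$, as in Lemma 1, and $g$ is generically finite. It is then a finite unramified covering over a nonempty smooth Zariski-open subset of $Y_f$ defined over $\mathbb Q$. That subset contains $AS$.

Near $AS$, all preimages are therefore given by finitely many holomorphic, and hence locally Lipschitz, branches. Theorem 1 applies to the value of each branch at $AS$. ∎

## Appendix II
## Proof of Theorem 2

The dimension of the solution space of a linear system can only increase under specialization or passage to a limit. We use this in the following form.

**(SP)** Suppose that the spaces $W_k$ of matrices $A(t)$ have dimensions $\min(l_k,n)$ and converge to $W_k^0$ as $t\to0$. If, for some $S$ supported in $H$, the system $Ds(k)\in W_k^0$ has a solution space of dimension at most $m$, then $H$ is rigid. A constant family is allowed.

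Let $\Delta(j,i)\in\{0,\dots,n-1\}$ be the forward distance from $h(j)$ to $i$. Take

$$a_{ij}(t)=g_{ij}\,t^{\Delta(j,i)}$$

with generic $g_{ij}$.

Fix $G$ with $|G|<n$, and let $f_i$ be the number of its sources with home $i$. For an injection $\sigma:G\to\mathbb Z_n$, move each $j$ forward from $h(j)$ to $\sigma(j)$. Let $x_i$ be the number of sources that cross from $i$ to $i+1$. The total distance is $\sum_ix_i$, and

$$x_i=x_{i-1}+f_i-1_{i\in\sigma(G)}\ \ge\ (x_{i-1}+f_i-1)_+.\tag{10}$$

The insertion procedure of Section III gives an injection whose crossing numbers $x_i^*$ satisfy (10) with equality. They vanish at a vacant sensor. Induction around the cycle from that sensor gives $x_i\ge x_i^*$ for every injection. So $\sigma$ minimizes the total distance only if $x=x^*$, and then (10) determines $\sigma(G)$. This shows that $I(G)$ is independent of the insertion order and is the image of every minimizing injection.

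Among the maximal minors of the columns $G$ of $A(t)$, the lowest power of $t$ thus occurs only in the minor with row set $I(G)$. Its coefficient is nonzero, because distinct injections give distinct monomials in the $g_{ij}$. Hence $W_k$ converges to the coordinate subspace indexed by $I(G_k)$.

The limiting system separates by rows:

$$\sum_j d_{ij}\,s_j(k)=0,\qquad k\in E_i,\quad i\in\mathbb Z_n.\tag{11}$$

No sample in $E_i$ contains a source with home $i$. By Hall's theorem, the other sources can be matched to distinct samples in $E_i$. The corresponding minor of a generic $S$ is nonzero. So (11) forces $d_{ij}=0$ whenever $h(j)\ne i$. The solution space has dimension $m$, and (SP) applies. ∎

## Appendix III
## Proofs of Theorem 3 and Corollary 2

By passing to subsequences, we may assume all of the following.

- Either $n$ is constant or $n\to\infty$.
- Either $p\to0$ or $p\ge p_0>0$.
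- Either always $\lambda<\log^2m$ (the *sparse case*) or always $\lambda\ge\log^2m$ (the *dense case*).

Positive constants $c,C$ may depend on the subsequence and may change between occurrences. We take $m$ large. Put

$$\theta=\mathbb E(n-L)_+/n,\qquad \mu=\mathbb E[L\,1_{L<n}].$$

If $n$ is constant, then $\lambda$ is bounded, so $P(L=0)$ and $P(L=1)$ are bounded below. If $n\to\infty$, then $\lambda\le\rho n$, and Chebyshev's inequality gives $\theta=1-\lambda/n+o(1)$ and $\mu\sim\lambda$. In both situations $\theta\ge c$ and $c\lambda\le\mu\le\lambda$.

### A. The Lower Bound

Suppose that the first term of (6) is the larger. For $K\le(1-\epsilon)K_*$, the sum $\sum_k(n-l_k)_+$ has mean at most $(1-\epsilon)m(n-1)$ and variance at most $mn^2$. It is therefore less than $m(n-1)$ w.h.p.

Suppose that the second term is the larger. Then $\lambda\le C\log m$, and it suffices to take $K=\lfloor(1-\epsilon)K_*\rfloor$. Let $Y$ count the empty sets $N_j$. Since $Kp^2\to0$,

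$$\mathbb EY=m(1-\mu/m)^K=m^{\epsilon+o(1)},$$

$$\mathbb EY(Y-1)\le m^2(1-2\mu/m+p^2)^K\sim(\mathbb EY)^2.$$

Hence $Y>0$ w.h.p. In both situations Proposition 1 gives part 2).

### B. Preparation for the Upper Bound

Adding a sample preserves (R). By (8), it also preserves (C) for a rigid pattern. We may thus take $K=\lceil(1+\epsilon)K_*\rceil$, so that

$$K\ge m/2,\qquad \max\{\log m,\lambda/2\}\le Kp\le C\max\{\log m,\lambda\}.\tag{12}$$

Let $\xi_{jk}$ be independent and uniform on $[0,1]$, and set $G_k^+=\{j:\xi_{jk}\le p\}$. In the dense case set $G_k^-=\{j:\xi_{jk}\le p/2\}$. In the sparse case set $G_k^-=G_k^+$. We prove that w.h.p. (R) and (C) hold for *every* pattern with

$$G_k^-\subseteq G_k\subseteq G_k^+.\tag{13}$$

Let $\rho'=1-1/n$ if $n$ is constant, and $\rho'=(1+\rho)/2$ otherwise. Call a sample *good* if $l_k\le\rho'n$. For subspaces $U$ and $W$, write $\operatorname{rk}(U|W)=\dim(U+W)-\dim W$.

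*Lemma 2:* Let $v_1,\dots,v_N\in\mathbb C^d$, where $N\ge d$ and any $d$ of the vectors are independent. Let $G$ contain each index independently with the same probability. Then, for every subspace $U$,

$$\mathbb E\operatorname{rk}\big(U\,\big|\operatorname{span}\{v_j:j\in G\}\big)\ge\frac{\mathbb E(d-|G|)_+}{d}\,\dim U.$$

*Proof:* Order the vectors at random. Let $F(l)$ be the expected rank of $U$ modulo the first $l$ vectors, for $0\le l\le d$. Then $F(l+1)-F(l)+1$ is the probability that the next vector lies outside the span of $U$ and the first $l$ vectors. By exchangeability this probability is nonincreasing, so $F$ is concave. Since $F(0)=\dim U$ and $F(d)=0$, we get $F(l)\ge(1-l/d)\dim U$. Now condition on $|G|$. ∎

### C. Condition (C) in the Sparse Case

Fix any $\gamma\in(0,1)$. The following three properties hold w.h.p.

**(P1)** Each source lies in at least $c\log m$ good samples and in at most $\log^3m$ samples.

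The number of good samples containing a given source is binomial, with mean at least $(1-o(1))K\mu/m\ge(1+\epsilon/2)\log m$. For small $c$, Chernoff's bound makes it less than $c\log m$ with probability at most $m^{-1-\epsilon/4}$. The upper bound follows from (12) and Chernoff's bound.

**(P2)** For each $j$, after at most one sample is discarded, the supports containing $j$ pairwise intersect only in $j$.

The expected number of pairs of sources sharing three samples is at most $m^2K^3p^6=o(1)$. The expected number of sources that share two samples with each of two other sources is at most $C\sum_{r=2}^4m^3K^rp^{r+4}=o(1)$.

**(P3)** Every nonempty set $T$ with $|T|\le m^{1-\gamma}$ contains a source that lies in at most three samples containing another member of $T$.

If this fails for $|T|=t$, then some $2t$ samples have at least $4t$ incidences with $T$. The probability of such a configuration is at most

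$$\binom mt\binom K{2t}\binom{2t^2}{4t}p^{4t}\le\left(\frac{Ct\log^8m}{m}\right)^t.$$

The sum over $1\le t\le m^{1-\gamma}$ tends to zero.

Let $q=\lceil1/(1-\rho')\rceil$, and take $q$ good supports that contain $j$ and are otherwise disjoint. Modulo $a_j$, their spans are independent generic subspaces, each of codimension at least $(1-\rho')n$. Hence

$$\text{the intersection of these }q\text{ spans is }\operatorname{span}(a_j).\tag{14}$$

By (P1) and (P2), one part of any partition of $N_j$ contains $q$ such samples. Its intersection is then contained in the intersection for the other part, which is a proper subspace. This proves (C).

### D. Condition (C) in the Dense Case

Here $n\ge\log^2m$ and $K=O(m)$. For any fixed integer $q$, Chernoff's bound shows that w.h.p. every $|G_k^+|$ is at most $\rho'n$ and every source lies in at least $2q$ of the sets $G_k^-$.

Fix a generic $A$ and a subspace $Z$. Lemma 2 gives

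$$\mathbb E\dim\big(Z\cap W(G_k^+)\big)\le\rho\dim Z.$$

Changing one membership in $G_k^+$ changes this dimension by at most one. Its Doob martingale therefore has increments at most one and total conditional variance at most $\lambda$. By Freedman's inequality [24], for fixed $\delta>0$ it exceeds its mean by $\delta n$ with probability at most

$$\exp\big(-\delta^2n^2/(2\lambda+2\delta n)\big)\le e^{-cn}.$$

Apply this successively, with a union bound over the at most $K^q$ tuples. W.h.p., for any $q$ distinct samples, the spaces $W(G_k^+)$ have an intersection of dimension at most

$$\rho^qn+\delta n/(1-\rho).$$

Choose $q$ and $\delta$ so that this is less than $(1-\rho')n$. In a partition of $N_j$, the larger part has at least $q$ samples. The intersection for the other part has dimension at most $\rho'n$. The two dimensions sum to less than $n$, which proves (C).

### E. Condition (R) When $p\to0$

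*Reducing the number of sensors.* Rigidity with $n'\ge2$ sensors implies rigidity with $n>n'$ sensors. To see this, subtract a trivial motion from a motion $D$ so that its first $n'$ rows vanish. If $l_k<n'$, projection onto these rows is injective on $W_k$, so $Ds(k)=0$. These vectors $s(k)$ span $\mathbb R^m$, since a nonzero $v$ orthogonal to all of them would give nontrivial motions $uv^T$ with $n'$ sensors. Thus $D=0$.

In the sparse case we may therefore replace $n$ by $\min\{n,\lfloor\log^3m\rfloor\}$. This changes $K_*$ by a factor $1+o(1)$. After decreasing $\epsilon$, we retain $K\ge(1+\epsilon)K_*$, (12), and (P1)–(P3).

*Vacant sensors.* Take $h(j)=j\bmod n$. Add fewer than $n$ fictitious sources, each active with probability $p$, so that all homes have equally many sources. This can only enlarge the occupied set. Cyclic symmetry then gives

$$P\big(i\notin I(G_k^+)\big)\ge\theta-p.\tag{15}$$

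Fix $\delta>0$ with $3\delta\le\theta\epsilon/(2+2\epsilon)$, and let $C_0=6/\delta$. The following hold w.h.p.

**(Q1)** For each $i$, at least $(\theta-p-\delta)K$ samples have $i\notin I(G_k^+)$.

**(Q2)** For each $T$ with $|T|\ge C_0/p$, at most $\delta K$ of the sets $G_k^-$ miss $T$.

The first follows from (15) and Hoeffding's inequality. The second fails with probability at most $2^m2^Ke^{-C_0\delta K/2}=o(1)$.

Next, label each $j$ in a set $T$ by a sensor $i(j)\ne h(j)$. Call sample $k$ *private* if, for some $j\in T$,

$$j\in G_k^-,\qquad G_k^+\cap T=\{j\},\qquad i(j)\notin I(G_k^+).$$

If $i(j)-1$ and $i(j)$ are both vacant for $G_k^+\setminus\{j\}$, then inserting $j$ leaves $i(j)$ vacant. These two vacancy events and the event of missing $T\setminus\{j\}$ are decreasing. By Harris's inequality they are positively correlated. For $t=|T|\le2C_0/p$, a sample is therefore private with probability at least

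$$t\,(p/2)(1-p)^t(\theta-p)^2\ge c_1pt,$$

where $c_1\in(0,1)$ is a constant.

Since $Kp\to\infty$, there are fewer than $2t$ private samples with probability at most $e^{-c_1Kpt/8}$. There are at most $(emn/t)^t$ labeled sets of size $t$. Put $t_0=1$ in the dense case. In the sparse case put $t_0=m^{1-\gamma}$ with $\gamma=c_1/16$, and recall that $n\le\log^3m$. By (12) and a union bound, w.h.p.:

**(Q3)** Every labeled set $T$ with $t_0\le|T|\le2C_0/p$ has at least $2|T|$ private samples.

*Pruning.* Delete an arbitrary sample, and start with $Q=\emptyset$. Suppose that a sensor $i$ and a set $T$, disjoint from $Q$ and from $h^{-1}(i)$, have the following property: fewer than $|T|$ undeleted samples of $E_i$ meet $T$ and avoid $Q$. Then label the members of $T$ by $i$ and add them to $Q$. Repeat until no such pair remains.

We claim that $|Q|<t_0$ throughout. Assume this before a step. Then $o(K)$ samples meet $Q$, by (P1) in the sparse case and because $Q$ is empty in the dense case.

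If $|T|\ge C_0/p$, then (Q1) and (Q2) leave at least

$$(\theta-3\delta)K\ge(1+\epsilon/2)\,m(n-1)/n>m-\lfloor m/n\rfloor\ge|T|$$

eligible samples. This is a contradiction, so $|Q\cup T|\le2C_0/p$.

Every undeleted private sample of the labeled set $Q\cup T$ was counted at the step that added its source. So $Q\cup T$ has at most $|Q\cup T|$ private samples, including the deleted one. By (Q3), $|Q\cup T|<t_0$, which proves the claim.

At termination, Theorem 2 applies to the sources outside $Q$ and the undeleted samples avoiding $Q$. Every motion is therefore trivial outside $Q$. In the dense case $Q$ is empty, and we are done.

In the sparse case, let $T\subseteq Q$ be the set of $j$ with $d_j\notin\operatorname{span}(a_j)$, and suppose that it is nonempty. By (P1)–(P3), some $j\in T$ lies in $\lceil1/(1-\rho')\rceil$ good undeleted samples that are otherwise disjoint and contain no other member of $T$. For these samples, (4) gives $d_j\in W_k$. This contradicts (14), and (R) follows.

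### F. Condition (R) When $p\ge p_0$

Now $n\ge p_0m$, $K=O(m)$, and

$$K(1-\lambda/n)\ge(1+\epsilon-o(1))\,m.\tag{16}$$

The loss of $p$ in (15) is no longer negligible, so we use a different specialization.

*Block specialization.* Split the sensors into groups of sizes between $\log^2m$ and $3\log^2m$. Partition the sources into corresponding classes, giving a group of $d$ sensors $\lfloor dm/n\rfloor$ or $\lceil dm/n\rceil$ sources. Each class has between $d$ and $Cd$ members. Let $A^0$ be block diagonal, with any $d$ columns of a block of height $d$ independent.

The expected number of members of a class in $G_k^+$ is at most $d\lambda/n+1\le\rho d+1$. W.h.p. this number is less than $d$ for all classes and samples. The spaces $W_k$ of $A^0$ then have dimension $l_k$, and (4) splits by blocks.

Fix a block. Let $\bar a_j\in\mathbb C^d$ be the part of column $j$ in it, so that $\bar a_j=0$ outside its class. Let $\bar W(G)=\operatorname{span}\{\bar a_j:j\in G\}$. Let $k_0$ be the deleted sample. By (SP), it suffices to show that for generic $S$ every solution $B=[b_1,\dots,b_m]\in\mathbb C^{d\times m}$ of

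$$Bs(k)\in\bar W(G_k),\qquad k\ne k_0,\tag{17}$$

is *trivial*, meaning that $b_j\in\operatorname{span}(\bar a_j)$ for all $j$.

For fixed $B$, let $r(B)$ be the number of independent linear conditions that (17) imposes on $S$. Then

$$r(B)\ge\sum_k\operatorname{rk}\big(\operatorname{span}\{b_j:j\in G_k^-\}\,\big|\,\bar W(G_k^+)\big)-d.\tag{18}$$

*Three uniform estimates.* We use the following theorem [23]: $M$ polynomials of degree at most $d$ in $v$ variables over a field have at most $\binom{Md+v}{v}$ zero patterns. Applied to minors, it shows that the ranks of all subsets of $N\ge d$ vectors in $\mathbb C^d$ can be assigned in at most

$$\exp(CNd^2\log N)\tag{19}$$

ways.

Let $\kappa=\lceil\sqrt m\rceil$. Call a subspace $U\ne0$ *robust for $B$* if every proper subspace of $U$ misses at least $\kappa$ of the columns of $B$ lying in $U$. For any fixed $\delta>0$, the following hold with probability at least $1-e^{-cm}$.

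**(B1)** For every $j$ and every $b\notin\operatorname{span}(\bar a_j)$, at least $cK$ samples have $j\in G_k^-$ and $b\notin\bar W(G_k^+)$.

**(B2)** For every subspace $U$,
$$\sum_k\operatorname{rk}\big(U\,|\,\bar W(G_k^+)\big)\ge(1-\lambda/n-\delta)K\dim U.$$

**(B3)** For every $B$ and every $U$ robust for $B$, all but $\delta K$ samples have $U\subseteq\operatorname{span}\{b_j:j\in G_k^-\}$.

For (B1), condition on $j\in G_k^-$ and apply Lemma 2 modulo $\bar a_j$. The event in question has probability at least $p(1-\rho)/4$ for each sample.

For (B2), Lemma 2 bounds the mean of each summand below by $(1-\lambda/n-1/d)\dim U$.

In both cases, Hoeffding's inequality gives failure probability $e^{-cK}$ for a fixed choice. Apart from $j$, the events depend only on the subset ranks of $b$, or of a basis of $U$, together with the class. By (19) there are $e^{o(m)}$ choices.

For (B3), fix $B$ and $U$. The columns in $U$ span $U$. If a sample fails, then its columns in $U$ lie in a hyperplane of $U$ spanned by columns of $B$. This has probability at most

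$$(m+1)^de^{-p\kappa/2}\le e^{-c\kappa}.$$

So $\delta K$ samples fail with probability at most $2^Ke^{-c\delta K\kappa}$. The event depends only on the subset ranks of $B$ and a choice of columns spanning $U$. By (19), there are at most $\exp(Cm\log^5m)$ choices. This proves (B3).

A union bound extends all three estimates to every block.

*The dimension count.* Given a nontrivial $B$, choose a subspace $U$ minimizing

$$\kappa\dim U+\#\{j:b_j\notin U\},$$

and put $u=\dim U$. Comparison with $\mathbb C^d$ shows that at most $\kappa d$ columns lie outside $U$. Thus $B$ belongs to the algebraic set $\mathcal B_u$ of matrices with all but at most $\kappa d$ columns in some $u$-dimensional subspace, and

$$\dim\mathcal B_u\le um+d^2+\kappa d^2=um+o(m).$$

If $u=0$, choose $j$ with $b_j\notin\operatorname{span}(\bar a_j)$. By (18) and (B1), $r(B)\ge cK-d$.

If $u\ge1$, minimality shows that $U$ is robust for $B$. For small $\delta$, (16), (18), (B2) and (B3) give

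$$r(B)\ge(1-\lambda/n-2\delta)Ku-d\ge(1+\epsilon/2)\,um.$$

In both cases $r(B)>\dim\mathcal B_u$.

For each $u$, consider the constructible set of pairs $(B,S)$ that satisfy (17), with $B\in\mathcal B_u$ and $r(B)>\dim\mathcal B_u$. Its dimension is less than that of the space of all $S$ supported in $H$. Its projection therefore lies in a proper algebraic subset of that space. There are finitely many values of $u$ and finitely many blocks, so some real $S$ avoids all these projections.

For this $S$, all solutions of (17) in all blocks are trivial. Since $k_0$ was arbitrary, (SP) gives (R). Theorem 3 is proved. ∎

### G. Proof of Corollary 2

The negative statement follows from Proposition 1. For the positive statement, we may take $K$ to be the smallest admissible integer.

Put $p=(1+\delta)l/m$. For a sufficiently small constant $\delta>0$, we have $(1+\delta)\rho<1$ and $K\ge(1+\epsilon/3)K_*$, and we are in the dense case.

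Let $G_k$ consist of the $l$ sources with the smallest $\xi_{jk}$. These sets are independent and uniform. By Chernoff's bound, (13) holds for all $k$ with probability at least $1-2Ke^{-cl}$, which tends to one. Hence (R) and (C) hold w.h.p.

A factorization with $m'\le m$ and $l$-sparse source columns has cost at most $c_*$. Theorem 1 completes the proof. ∎
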